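# A Short Proof of Root-*n* Normality for Penalized Sieve Minimum Distance Estimators, under a Corrected Continuity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 3.1 of Chen and Pouzo (2009) asserts root-$n$ normality of the penalized sieve minimum distance (PSMD) estimator of the Euclidean parameter in a conditional moment model with possibly nonsmooth residuals. We show that: (1) the theorem is false as printed, because its continuity condition on the residual is too weak; (2) its conclusion has a short proof once that condition bounds the conditional second moment of the residual's local oscillation, the other hypotheses being retained under conventions that we list; (3) the printed rate condition then suffices if the Hölder coefficient is bounded and the sieve dimension is at most of the order of the number of instruments, while an explicit, more general rate condition covers the other cases. The proof uses one identity twice, together with a maximal inequality that we derive from textbook tools. It needs neither second derivatives nor a Donsker assumption.

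*JEL Classification:* C14

*Keywords:* Penalized sieve minimum distance; Nonsmooth residuals; Asymptotic linearity; Maximal inequality

## 1 Introduction

Consider the model

$$E[\rho(Z,\alpha_0)\mid X]=0,\qquad \alpha_0=(\theta_0,h_0), \tag{1.1}$$

where $Z=(Y',X')'$, $\theta_0$ is finite dimensional, and the unknown function $h_0$ may have endogenous arguments. The residual $\rho$ can be discontinuous in $\alpha$, as it is in quantile instrumental variables regression.

Sieve minimum distance estimation of (1.1) is due to Newey and Powell (2003) and Ai and Chen (2003). The latter prove root-$n$ normality of $\hat\theta$ for smooth residuals. Chen and Pouzo (2009), henceforth CP, add a penalty and allow nonsmooth residuals. They replace the criterion by a smooth one, expand it to second order, pass through a chain of substitutions, and finish with a Donsker argument. Chen and Pouzo (2015) and Chen, Liao and Wang (2023) obtain more general results from a local quadratic approximation of the criterion.

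This paper revisits CP's main result, their Theorem 3.1.

**First**, the printed statement cannot be proved. The proof of CP's Lemma A.1(1) bounds a random supremum by a supremum of expectations. It also uses second moments of increments, although their Assumption 3.1(i) allows any exponent $r\ge1$. We turn each point into a counterexample to the theorem.

**Second**, we prove CP's conclusion after correcting their Assumption 3.1: we take $r=2$ and move the supremum inside the expectation. The counterexamples show that neither change suffices alone. CP's rate condition is enough when the Hölder coefficient is bounded and the sieve dimension $k$ and the number of instruments $J$ satisfy $k=O(J)$. Otherwise our rate condition can be stronger than theirs. Their Donsker and second-derivative assumptions are not needed.

The argument rests on the normal equations of the series estimator. Applied once, they show that a small step in the least favorable direction moves the fitted moment almost along a nonrandom function. Expanding a square then gives a first-order condition. Applied again, they turn this condition into the influence function. Both remainders are controlled by a maximal inequality in which $J$ and $k$ enter through their sum. This additivity is what preserves CP's rate.

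Several ingredients are borrowed. Perturbation along a Riesz representer comes from Shen (1997) and Ai and Chen (2003), and Lemma 2.1 follows the reasoning of Chen and Pouzo (2012). Linearizing the moments instead of the criterion is the method of Pakes and Pollard (1989); Chernozhukov, Newey and Santos (2015) work with growing vectors of series moments. Truncation by an envelope is standard (e.g., Lederer and van de Geer, 2014).

The supremum appears inside the expectation in Chen, Linton and Van Keilegom (2003). It does so too in Chen, Liao and Wang (2023), whose rates involve the product of the two dimensions. As we recall them, the primitive conditions of Chen and Pouzo (2015) make the same change and add an entropy factor to the rate condition.

Section 2 defines the estimator and gives its rates. Section 3 states the theorem, and Section 4 the counterexamples. The appendix contains every proof.

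**Notation.** $\mathbb E_n$ is the sample mean, $\nu_n\equiv\mathbb E_n-E$, and $|\cdot|$ is the Euclidean norm. For vector functions, $\langle f,g\rangle\equiv E[f'g]$ and $\langle f,g\rangle_n\equiv\mathbb E_n[f'g]$, with norms $\|\cdot\|_2$ and $\|\cdot\|_n$. We write $\rho_\alpha\equiv\rho(Z,\alpha)$, $\rho_0\equiv\rho_{\alpha_0}$ and $m_\alpha\equiv E[\rho_\alpha|X]$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$. Suprema are assumed measurable. "CP-2.6" means CP's Assumption 2.6.

## 2 The Penalized SMD estimator

The parameter space is $\mathcal A=\Theta\times\mathcal H$, where $\Theta\subset\mathbb R^{d_\theta}$ and $\mathcal H$ lies in a Banach space. Its strong norm is $\|\alpha\|_s\equiv|\theta|+\|h\|_s$. The sieve is $\mathcal A_n=\Theta\times\mathcal H_n$, where $\mathcal H_n\subseteq\mathcal H$ is a linear space of dimension $k=k(n)$.

Let $p(X)$ be a vector of $J=J_n$ instruments. Let $\mathcal S_n$ consist of the $\mathbb R^{d_\rho}$-valued functions whose coordinates lie in the span of $p$. The series least squares estimator $\hat m_\alpha\in\mathcal S_n$ satisfies

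$$\langle s,\hat m_\alpha\rangle_n=\mathbb E_n[s'\rho_\alpha]\qquad\text{for all }s\in\mathcal S_n. \tag{2.1}$$

Given a symmetric estimate $\hat\Sigma(X)$ of a weighting matrix $\Sigma(X)$ and a penalty $\hat P_n\ge0$, the PSMD estimator $\hat\alpha=(\hat\theta,\hat h)$ minimizes

$$\hat Q(\alpha)+\lambda_n\hat P_n(h),\qquad \hat Q(\alpha)\equiv\langle\hat m_\alpha,\hat\Sigma^{-1}\hat m_\alpha\rangle_n,$$

over $\mathcal A_n$.

### 2.1 Basic conditions

Fix a rate $\delta_n$ with $\sqrt{J/n}\le\delta_n=o(n^{-1/4})$, and set

$$\omega_n\equiv(\sqrt n\,\delta_n)^{-1}.$$

Then $\omega_n\le1$, and both $\delta_n$ and $n^{-1/4}$ are $o(\omega_n)$. An error of size $o(\omega_n)$ multiplied by $\delta_n$ is $o(n^{-1/2})$.

**Assumption 2.1.** *(i) The data are i.i.d., $\Theta$ is compact, and $\theta_0\in\operatorname{int}\Theta$. (ii) The map $\alpha\mapsto\langle m_\alpha,\Sigma^{-1}m_\alpha\rangle$ is lower semicontinuous on $\mathcal A$ and vanishes only at $\alpha_0$. (iii) $\lambda_n\asymp\delta_n^2$, and $\sup_{\mathcal H_n}|\hat P_n-P|=O_P(1)$ for some $P\ge0$ with compact sublevel sets and $P(h_0)<\infty$. (iv) Some $\alpha_n=(\theta_0,h_n)\in\mathcal A_n$ has $\|h_n-h_0\|_s\to0$, $P(h_n)=O(1)$ and $\|m_{\alpha_n}\|_2=O(\delta_n)$.*

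**Assumption 2.2.** *(i) $E[pp']=I$ and $\sup_x|p(x)|^2=O(J)$. (ii) The eigenvalues of $\Sigma(x)$ are bounded and bounded away from zero uniformly in $x$, and $\sup_x|\hat\Sigma(x)-\Sigma(x)|=o_P(\omega_n)$. (iii) $\sup_{\mathcal A_n}\|\hat m_\alpha-m_\alpha\|_2=O_P(\delta_n)$.*

### 2.2 Convergence rates

Let $\dot m_\alpha[u]$ be the pathwise derivative of $m_\alpha$ in the direction $u=(u_\theta,u_h)$. The linear map $\dot m\equiv\dot m_{\alpha_0}$ defines the weak norm $\|u\|^2\equiv\langle\dot m[u],\Sigma^{-1}\dot m[u]\rangle$.

Project each column of $\partial m_{\alpha_0}/\partial\theta'$ onto the closure of the functions $\dot m[(0,w)]$, in the inner product $\langle\cdot,\Sigma^{-1}\cdot\rangle$. Let $D(X)$ be the matrix of residuals, and put $\Gamma\equiv E[D'\Sigma^{-1}D]$.

**Assumption 2.3.** *(i) For each large $M$ there is $\epsilon>0$ such that $\{\alpha\in\mathcal A:\|\alpha-\alpha_0\|_s\le\epsilon,\ P(h)\le M\}$ is convex. On this set, $m_\alpha$ is continuously differentiable in $L^2$ along segments, and $\|\alpha-\alpha_0\|\lesssim\|m_\alpha\|_2$. (ii) $\partial m_{\alpha_0}/\partial\theta'$ is square integrable and $\Gamma$ is positive definite. (iii) For a non-increasing positive sequence $(b_k)$, we have $b_k\|w\|_s^2\lesssim\|(0,w)\|^2$ on $\mathcal H_n$, and*

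$$\delta_{s,n}\equiv\|h_n-h_0\|_s+\delta_n/\sqrt{b_k}\to0.$$

For a coordinate vector $e\in\mathbb R^{d_\theta}$, put $d\equiv D\Gamma^{-1}e$ and $g\equiv\Sigma^{-1}d$. The orthogonality that defines $D$ gives

$$\langle g,\dot m[u]\rangle=e'u_\theta . \tag{2.2}$$

**Lemma 2.1.** *Let Assumptions 2.1–2.3 hold.*

*(1) With probability tending to one, $\|s\|_n\asymp\|s\|_2$ uniformly on $\mathcal S_n$.*

*(2) $\|u\|_s\lesssim\|u\|/\sqrt{b_k}$ for all $u\in\mathbb R^{d_\theta}\times\mathcal H_n$.*

*(3) $\|\hat m_{\hat\alpha}\|_n$, $\|m_{\hat\alpha}\|_2$ and $\|\hat\alpha-\alpha_0\|$ are $O_P(\delta_n)$. Moreover, $\|\hat\alpha-\alpha_0\|_s=O_P(\delta_{s,n})$ and $P(\hat h)=O_P(1)$.*

## 3 Asymptotic Normality

Define

$$\mathcal N_n\equiv\{\alpha\in\mathcal A_n:\ \|\alpha-\alpha_0\|\le M\delta_n,\ \|\alpha-\alpha_0\|_s\le M\delta_{s,n},\ P(h)\le M\}.$$

The next two assumptions are imposed for every fixed $M$. The first replaces CP-3.1.

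**Assumption 3.1.** *(i) There are $\kappa\in(0,1]$ and a positive function $B$, which may depend on $n$, such that for all $\alpha\in\mathcal N_n\cup\{\alpha_0\}$ and $\delta>0$,*

$$E\Big[\sup_{\tilde\alpha\in\mathcal N_n:\ \|\tilde\alpha-\alpha\|_s\le\delta}|\rho_{\tilde\alpha}-\rho_\alpha|^2\ \Big|\ X\Big]\le B(X)^2\delta^{2\kappa}.$$

*(ii) $E[|\rho_0|^2|X]$ is bounded. (iii) With $B_n^2\equiv\sup_{|a|=1}E[(a'p)^2B^2]$,*

$$B_n\sqrt{n(J+k)}\;\delta_n\,\delta_{s,n}^\kappa\to0 .$$

If $B$ is bounded and $k=O(J)$, part (iii) follows from CP's condition $n\delta_n^2\delta_{s,n}^\kappa\to0$, because $J\le n\delta_n^2$.

**Assumption 3.2.** *For each coordinate vector $e$ there are directions $v_n\in\mathbb R^{d_\theta}\times\mathcal H_n$ such that:*

*(i) the $L^2$ distances from $d$ and from $g$ to $\mathcal S_n$ are $o(\omega_n)$;*

*(ii) $\sup_{\alpha\in\mathcal N_n\cup\{\alpha_0\}}\|\dot m_\alpha[v_n]-d\|_2=o(\omega_n)$;*

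*(iii) $\langle g,(\dot m_{\bar\alpha}-\dot m)[\alpha-\alpha_0]\rangle=o(n^{-1/2})$, uniformly over $\alpha\in\mathcal N_n$ and $\bar\alpha$ on the segment from $\alpha_0$ to $\alpha$;*

*(iv) for some $\eta_n\to0$ and every sequence $t_n=o(n^{-1/2})$,*

$$\lambda_n\sup_{\alpha\in\mathcal N_n}|\hat P_n(h+t_nv_{n,h})-\hat P_n(h)|=O_P(\eta_n/n).$$

Nonsmoothness is handled by the following bound. For a vector function $f(Z)$, let

$$\|f\|_*\equiv\sup\{|\nu_n[s'f]|:s\in\mathcal S_n,\ \|s\|_2\le1\}.$$

When $E[pp']=I$, this is the Frobenius norm of $\nu_n[pf']$.

**Lemma 3.1.** *Let the data be i.i.d., let $E[pp']=I$, and let Assumption 3.1(i) hold. Then $R_n\equiv\sup_{\alpha\in\mathcal N_n}\|\rho_\alpha-\rho_0\|_*$ satisfies*

$$E[R_n]\lesssim B_n\,\delta_{s,n}^\kappa\sqrt{(J+k)/n}.$$

**Theorem 3.1.** *Let Assumptions 2.1–2.3, 3.1 and 3.2 hold, and put $\Sigma_0(X)\equiv\operatorname{Var}(\rho_0|X)$. Then*

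$$\sqrt n(\hat\theta-\theta_0)=-\Gamma^{-1}\sqrt n\,\mathbb E_n[D'\Sigma^{-1}\rho_0]+o_P(1)\ \Rightarrow\ N\big(0,\ \Gamma^{-1}E[D'\Sigma^{-1}\Sigma_0\Sigma^{-1}D]\,\Gamma^{-1}\big).$$

The limiting variance is CP's $V^{-1}$.

**Remark 3.1.** Apart from Assumption 3.1, our hypotheses follow from those of CP's Theorem 3.1, with $\delta_n$ equal to their $\delta_{m,n}$.

| Here | Source in CP |
|---|---|
| 2.1 | CP-2.1 to 2.4, 2.11(ii), 3.2(i), and the conditions on $\lambda_n$ in their Lemmas 2.1 and 2.3 |
| 2.2 and the range of $\delta_n$ | CP-2.5, 2.6(i), 2.7(ii), 3.3(i)(ii), and their Remark 2.1, after orthonormalizing $p$ |
| 2.3 | CP-2.9 to 2.12 |
| 3.2 | CP-3.2(iii), 3.3(iii), 3.4, 3.6(ii)(iii) |

CP-3.5 (the Donsker condition) and CP-3.6(i) (second derivatives) are not used. Where CP's wording is informal, we adopt these conventions:

- Neighborhoods defined through unspecified constants are taken for every value of the constant.
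- The expectation in CP-2.6(i) is over $X$ alone, as its $O_P$ indicates.
- CP-2.12(i) applies to all sieve directions.
- Pathwise derivatives are taken in $L^2$, which justifies their mean value step.
- The $o_P(1/n)$ bound in CP-3.3(iii) does not depend on the step $\epsilon_n$. Their proof needs this to absorb the bound into $O_P(\epsilon_n^2)$.

CP's statement also mentions $\lambda_n=0$, although its hypotheses force $\lambda_n\asymp\delta_n^2$. Our proof covers $\lambda_n=0$ whenever the conclusions of Lemma 2.1 hold and the perturbed points in Step 1 stay in $\mathcal N_n$.

**Remark 3.2.** If $B$ is only bounded in $L^2$, then $B_n=O(\sqrt J)$, and Assumption 3.1(iii) can be stronger than CP's rate condition by that factor. It can also be stronger when $k/J$ is unbounded. We do not know whether these two losses are avoidable. Moving the supremum inside can change $\kappa$ or $B$ in applications, so we make no claim about CP's Proposition 5.1.

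## 4 Two Counterexamples

In the notation above, CP-3.1(i) requires, for some $r\ge1$ and some integrable $B$,

$$\sup_{\|\tilde\alpha-\alpha\|_s\le\delta}E\big[|\rho_{\tilde\alpha}-\rho_\alpha|^r\,\big|\,X\big]\le B(X)^r\delta^{r\kappa}. \tag{4.1}$$

**Proposition 4.1.** *There are two models that satisfy every hypothesis of CP's Theorem 3.1, under the conventions of Remark 3.1 and with $B$ bounded and $k=J$, in which $\sqrt n|\hat\theta-\theta_0|\to\infty$ in probability.*

*(1) In the first, $\rho$ is continuous in $\theta$, and (4.1) holds with $r=1$, even with the supremum inside the expectation.*

*(2) In the second, (4.1) holds with $r=2$.*

The first model is a Winsorized mean whose clipping level depends on $\theta$. The second alters a linear residual on null sets, which (4.1) cannot detect.

## 5 Conclusion

Under Assumption 3.1 and CP's remaining conditions, root-$n$ normality of the PSMD estimator follows from the normal equations, the expansion of a square, and one maximal inequality. Some strengthening of CP-3.1 is unavoidable. With a bounded Hölder coefficient and $k=O(J)$, the correction requires no change in CP's rate condition.

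## A Mathematical Appendix

**Proof of Lemma 2.1.** For (1), the expected squared Frobenius norm of $\mathbb E_n[pp']-I$ is at most $E|p|^4/n=O(J^2/n)=o(1)$.

For (2), identity (2.2) gives $|u_\theta|\lesssim\|u\|$. Hence $\|(0,u_h)\|\lesssim\|u\|$, and Assumption 2.3(iii) applies.

For (3), part (1) and Assumption 2.2(ii) give $\hat Q(\alpha)\asymp\|\hat m_\alpha\|_n^2\asymp\|\hat m_\alpha\|_2^2$ with probability tending to one. Comparing $\hat\alpha$ with $\alpha_n$,

$$\hat Q(\hat\alpha)+\lambda_n\hat P_n(\hat h)\le\hat Q(\alpha_n)+\lambda_n\hat P_n(h_n)=O_P(\delta_n^2).$$

Thus $P(\hat h)=O_P(1)$ and $\|\hat m_{\hat\alpha}\|_n=O_P(\delta_n)$. Assumption 2.2(iii) then gives $\|m_{\hat\alpha}\|_2=O_P(\delta_n)$.

By Assumption 2.1(ii), the population criterion is bounded away from zero on each compact set $\{P(h)\le M,\ \|\alpha-\alpha_0\|_s\ge\epsilon\}$. So $\hat\alpha$ is consistent. Assumption 2.3(i) now gives $\|\hat\alpha-\alpha_0\|+\|\alpha_n-\alpha_0\|=O_P(\delta_n)$. Applying (2) to $\hat\alpha-\alpha_n$ gives the strong rate. *Q.E.D.*

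The next proof uses two textbook inequalities for i.i.d. data.

**(T1)** (van der Vaart and Wellner, 1996, Lemma 3.4.2.) Suppose that $Ef^2<\delta^2$ and $|f|\le\tau$ for all $f\in\mathcal F$. Put $\mathcal I\equiv\int_0^\delta\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal F,L^2)}\,d\epsilon$, where $N_{[\,]}$ is the bracketing number. Then

$$E\sup_{\mathcal F}|\nu_nf|\lesssim \frac{\mathcal I}{\sqrt n}+\frac{\tau\mathcal I^2}{\delta^2n}.$$

**(T2)** (Symmetrization and contraction: van der Vaart and Wellner, 1996, Lemma 2.3.1; Ledoux and Talagrand, 1991, Theorem 4.12.) If $\phi$ is $\ell$-Lipschitz with $\phi(0)=0$, and the $\varepsilon_i$ are independent random signs, then

$$E\sup_{\mathcal F}|\nu_n\phi(f)|\le4\ell\,E\sup_{\mathcal F}|\mathbb E_n[\varepsilon f]|.$$

**Proof of Lemma 3.1.** It suffices to treat one coordinate $f_\alpha$ of $\rho_\alpha-\rho_0$. Put

$$F\equiv\sup_{\mathcal N_n}|f_\alpha|,\quad \sigma\equiv B_n(M\delta_{s,n})^\kappa,\quad L\equiv J+k+d_\theta,\quad \tau\equiv\sigma\sqrt{n/L}.$$

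For every unit vector $a$ we have $E(a'pF)^2\le\sigma^2$, and hence $E|pF|^2\le J\sigma^2$. Take a $1/2$-net $\mathcal U$ of the unit sphere of $\mathbb R^J$ with at most $5^J$ points. Then

$$|\nu_n[pf_\alpha]|\le2\max_{a\in\mathcal U}|\nu_n[a'p\,f_\alpha]|.$$

Split $a'p\,f_\alpha$ according to whether $|a'pF|\le\tau$.

*The bounded part.* For $0<u\le1$, a volume argument covers $\mathcal N_n$ by at most $(5/u)^{k+d_\theta}$ strong-norm balls of radius $uM\delta_{s,n}$, centered in $\mathcal N_n$. By Assumption 3.1(i), each ball and each $a\in\mathcal U$ give a bracket of $L^2$ width at most $2\sigma u^\kappa$. So the functions $a'p\,f_\alpha1\{|a'pF|\le\tau\}$, with $a\in\mathcal U$ and $\alpha\in\mathcal N_n$, satisfy

$$\log N_{[\,]}(2\sigma u^\kappa)\le L\log(5/u).$$

Apply (T1) with $\delta=2\sigma$. Since $\mathcal I\lesssim\sigma\sqrt L$, the expected supremum is $\lesssim\sigma\sqrt{L/n}+\tau L/n=2\sigma\sqrt{L/n}$.

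*The remaining part.* The function $\phi(x)\equiv(2|x|-\tau)_+$ is 2-Lipschitz, and

$$|x|\,1\{|x|>\tau\}\le\phi(x)\le x^2/\tau .$$

For every $\alpha$, the remaining part is therefore dominated by $\phi(a'pF)$. Its contribution is at most $(\mathbb E_n+E)\phi(a'pF)\le2\sigma^2/\tau+\nu_n\phi(a'pF)$. By (T2), the expected maximum over $a$ is at most

$$2\sigma^2/\tau+8E\big|\mathbb E_n[\varepsilon pF]\big|\le2\sigma\sqrt{L/n}+8\sigma\sqrt{J/n}.$$

Adding the two parts proves the lemma. *Q.E.D.*

**Proof of Theorem 3.1.** Fix $e$ and write $v=v_n$. Since $E[s'\rho_0]=0$, the normal equations (2.1) say that for all $s\in\mathcal S_n$,

$$\langle s,\hat m_\alpha\rangle_n=\mathbb E_n[s'\rho_0]+\langle s,m_\alpha\rangle+\nu_n[s'(\rho_\alpha-\rho_0)]. \tag{A.1}$$

STEP 1: *Small steps stay in $\mathcal N_n$.* Let $t_n=o(n^{-1/2})$. Since $\|v\|=O(1)$, the step $t_nv$ has weak norm $o(\delta_n)$, and by Lemma 2.1(2) it has strong norm $o(\delta_{s,n})$. By Assumption 3.2(iv), it changes $\hat P_n(\hat h)$ by $o_P(1/(n\lambda_n))=o_P(1)$.

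Given $\gamma>0$, Lemma 2.1(3) and Assumption 2.1(i)(iii) thus provide an $M$, not depending on $t_n$, such that $\hat\alpha\pm t_nv\in\mathcal N_n$ with probability at least $1-\gamma$ for large $n$. By convexity, $\mathcal N_n$ then contains the segment between these points. As $\gamma$ is arbitrary, we may fix $M$ and argue on this event.

STEP 2: *The increment of the fitted moment.* Let $\bar d$ and $\bar g$ be the nonrandom $L^2$ projections of $d$ and $g$ onto $\mathcal S_n$. The four quantities

$$\sqrt n\,R_n,\qquad \sup_{\mathcal N_n}\|\dot m_\alpha[v]-d\|_2,\qquad \|\bar d\|_*,\qquad \|\hat\Sigma^{-1}\bar d-\bar g\|_n$$

are $o_P(\omega_n)$. For the first, use Lemma 3.1 and Assumption 3.1(iii). The second is Assumption 3.2(ii). For the third, $E\|\bar d\|_*^2\le E[|p|^2|\bar d|^2]/n=O(\delta_n^2)$. For the fourth, use $\Sigma^{-1}d=g$, Assumptions 2.2(ii) and 3.2(i), and Markov's inequality.

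Enlarge the sequence $\eta_n\to0$ of Assumption 3.2(iv) so that all four are $O_P(\eta_n\omega_n)$. Put

$$t\equiv\pm\sqrt{\eta_n/n},\qquad \Delta\equiv\hat m_{\hat\alpha+tv}-\hat m_{\hat\alpha}.$$

By (A.1) and $\langle s,\bar d\rangle=\langle s,d\rangle$, for every $s\in\mathcal S_n$,

$$\langle s,\Delta-t\bar d\rangle_n=\langle s,\,m_{\hat\alpha+tv}-m_{\hat\alpha}-td\rangle-t\,\nu_n[s'\bar d]+\nu_n[s'(\rho_{\hat\alpha+tv}-\rho_{\hat\alpha})].$$

Integrating the derivative of $m$ along the step bounds the right side by

$$\|s\|_2\Big(|t|\sup_{\mathcal N_n}\|\dot m_\alpha[v]-d\|_2+|t|\,\|\bar d\|_*+2R_n\Big).$$

Take $s=\Delta-t\bar d$ and use Lemma 2.1(1). This gives $\|\Delta-t\bar d\|_n=O_P(\eta_n\omega_n/\sqrt n)$, and so

$$\|\hat\Sigma^{-1}\Delta-t\bar g\|_n=O_P(\eta_n\omega_n/\sqrt n),\qquad \|\Delta\|_n^2=O_P(\eta_n/n). \tag{A.2}$$

STEP 3: *The first-order condition.* Expand the square, and use (A.2), $\|\hat m_{\hat\alpha}\|_n=O_P(\delta_n)$ and $\delta_n\omega_n=n^{-1/2}$:

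$$\hat Q(\hat\alpha+tv)-\hat Q(\hat\alpha)=2\langle\hat\Sigma^{-1}\Delta,\hat m_{\hat\alpha}\rangle_n+\langle\Delta,\hat\Sigma^{-1}\Delta\rangle_n=2t\langle\bar g,\hat m_{\hat\alpha}\rangle_n+O_P(\eta_n/n).$$

By minimality of $\hat\alpha$ and Assumption 3.2(iv), the left side is at least $-O_P(\eta_n/n)$ for both signs of $t$. Dividing by $|t|$ gives

$$\langle\bar g,\hat m_{\hat\alpha}\rangle_n=o_P(n^{-1/2}).$$

STEP 4: *The influence function.* Take $s=\bar g$ and $\alpha=\hat\alpha$ in (A.1). Since $R_n=o_P(n^{-1/2})$,

$$\mathbb E_n[\bar g'\rho_0]+\langle\bar g,m_{\hat\alpha}\rangle=o_P(n^{-1/2}).$$

We may replace $\bar g$ by $g$. The first term changes by a centered mean of variance $O(\|\bar g-g\|_2^2/n)=o(1/n)$. The second changes by at most $\|\bar g-g\|_2\|m_{\hat\alpha}\|_2=o_P(\omega_n\delta_n)$.

Finally, integrate the derivative of $m$ from $\alpha_0$ to $\hat\alpha$. Assumption 3.2(iii) and (2.2) give $\langle g,m_{\hat\alpha}\rangle=e'(\hat\theta-\theta_0)+o_P(n^{-1/2})$. Hence

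$$e'(\hat\theta-\theta_0)=-\mathbb E_n[g'\rho_0]+o_P(n^{-1/2})$$

for every $e$. The central limit theorem completes the proof. *Q.E.D.*

**Proof of Proposition 4.1.** The two models share the following design.

- The variables $X\sim U[0,1]$, $Y_1$ and $Y_2\sim N(0,1)$ are independent.
- Both sieves use the cosine basis, including the constant, with $k=J=\lfloor n^{1/20}\rfloor$.
- $\Theta=[-1,1]$, $\mathcal H$ is the Sobolev space $H^1[0,1]$, and $\|h\|_s$ is the $L^2$ norm.
- $\hat P_n=P=\|\cdot\|_{H^1}^2$, $\hat\Sigma=\Sigma=I$ and $\lambda_n=n^{-6/7}$.
- $\rho=(\rho_1(Y_1,\theta),\,Y_2-h(X))'$, where $E\rho_1=-\theta$ and $|\rho_1|\le|Y_1|+1$.

Then $\alpha_0=0$, and $m_\alpha=-(\theta,h)'$ is linear and lies in $\mathcal S_n$ for $\alpha\in\mathcal A_n$. We may take $b_k=1$ and $v_n=(1,0)$, and $d=g$ is constant. All approximation errors, second-order terms and penalty increments in CP's hypotheses vanish, and the class in CP-3.5(a) consists of constants.

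In particular, CP's bias bound may be taken as $b_{m,J}=J^{-60/7}$, which gives $\delta_n=\delta_{s,n}\asymp n^{-3/7}$. Their rate conditions then hold with $\kappa=1/2$. The second residual satisfies CP-3.1(i)(ii), because $\|h\|_\infty^2\lesssim\|h\|_{L^2}\|h\|_{H^1}$. CP-2.6(ii) follows as in Lemma 2.1(1).

Let $\Pi$ be the $n\times n$ least squares projection matrix. It has rank $J$, fixes the vector $\mathbf 1$, and satisfies $\max_i\Pi_{ii}=O_P(J/n)$. Write $\mathbf y$ and $\mathbf r_\theta$ for the sample vectors of $Y_1$ and $\rho_1(Y_1,\theta)$. The criterion separates, so $\hat\theta$ minimizes $|\Pi\mathbf r_\theta|^2$. The hypotheses left to check are (4.1) for $\rho_1$, and CP-2.6(i), which reduces to

$$\sup_\theta|\Pi(\mathbf r_\theta+\theta\mathbf 1)|=O_P(n^{1/14}). \tag{A.3}$$

*Model (1).* Let $Y_1$ be symmetric with $\Pr(|Y_1|>y)=y^{-q}$ for $y\ge1$, where $q=2.02$. Let $Y^\theta$ be $Y_1$ clipped to $[-1/|\theta|,1/|\theta|]$, with $Y^0=Y_1$, and set $\rho_1=Y^\theta-\theta$.

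The derivative of $Y^\theta$ in $\theta$ has absolute value $\theta^{-2}1\{|Y_1|>1/|\theta|\}$, whose mean is at most one. Integrating it gives (4.1) with $r=1$ and the supremum inside. Also,

$$Y^\theta=\int_0^{1/|\theta|}\operatorname{sign}(Y_1)1\{|Y_1|>y\}\,dy,$$

so the supremum in (A.3) has mean at most $\int_0^\infty\sqrt{J\Pr(|Y_1|>y)}\,dy=O(\sqrt J)$.

Fix $C$. With probability tending to one, no observation is clipped for $|\theta|\le C/\sqrt n$. On that interval the criterion is then at least $|\Pi\mathbf y|^2-O_P(1)$. At $\theta_1\equiv J^{1/4}/\sqrt n$ it equals $|\Pi\mathbf y^{\theta_1}|^2+O_P(\sqrt J)$, where $\mathbf y^{\theta_1}$ is the clipped sample.

The off-diagonal parts of these two quadratic forms are centered and have variance $O(J)$. Their diagonal parts differ by at least

$$3\theta_1^{-2}\sum_i\Pi_{ii}1\{|Y_{1i}|>2/\theta_1\}=3\cdot2^{-q}J\theta_1^{q-2}(1+o_P(1)),$$

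by Chebyshev's inequality and $n\theta_1^q\to\infty$. Since $J\theta_1^{q-2}/\sqrt J\to\infty$, the point $\theta_1$ beats the whole interval with probability tending to one. As $C$ is arbitrary, $\sqrt n|\hat\theta|\to\infty$.

*Model (2).* Let $Y_1\sim N(0,1)$ and $a_N\equiv N^{-3/7}$. For each $N\ge1$, fix a Borel isomorphism

$$\theta\mapsto(y_j(\theta),u_j(\theta))_{j\le N}$$

from $(a_{N+1},a_N]$ onto $\mathbb R^N\times[-a_{N+1},a_{N+1}]^N$. Set $\rho_1=Y_1-u_j(\theta)$ if $j$ is the first index with $Y_1=y_j(\theta)$. In all other cases, including $\theta\le0$, set $\rho_1=Y_1-\theta$.

For each $\theta$ we have $\rho_1=Y_1-\theta$ almost surely, so (4.1) holds with $r=2$. For $\theta\in(a_{N+1},a_N]$, the vector $\mathbf r_\theta+\theta\mathbf 1-\mathbf y$ has at most $\min(n,N)$ nonzero entries, each bounded by $2a_N$. Its norm is at most $2n^{1/14}$, and (A.3) follows.

Next, $\max_i|(\Pi\mathbf y)_i|=O_P(J/\sqrt n)=o_P(a_{n+1})$. So with probability tending to one, some $\theta$ encodes the pair $(\mathbf y,\Pi\mathbf y)$, and the criterion vanishes there. Every minimizer then has $\mathbf r_{\hat\theta}=\mathbf y-\mathbf c$, where $\Pi\mathbf c=\Pi\mathbf y$ and $\max_i|c_i|\le|\hat\theta|$. Thus $n\hat\theta^2\ge|\Pi\mathbf y|^2$, which is distributed as $\chi^2_J$ and diverges. *Q.E.D.*
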